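\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{thm-restate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Tight bounds on the number of edges\\
of a Gomory corner polyhedron\\ in fixed and in large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-dimensional Gomory corner polyhedron whose lattice $L$ has
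determinant $\delta$ is known to have $O_n((\log\delta)^{2n-3})$ edges.
For fixed $n$, we bound the number of its faces of all dimensions by
$O_n(\Phi(L))$. Here $\Phi(L)\leq(1+\log_2\delta)^{n-1}$ is a product over
a spanning tree, determined by the cyclic subgroups of $\ZZ^n/L$ that the
unit vectors generate. For one-dimensional faces the bound is tight for
every configuration of these subgroups: it is attained on average over
their generators and the right-hand side. We also show that, for
$n\geq s$, the maximum number of one-dimensional faces is
$(\Theta(n/s))^{s}$, with an explicit exponent $s=2\log_2\delta+O(1)$.
\end{abstract}

\section{Introduction}

Let $L\subset\ZZ^n$ be a lattice of rank $n\geq2$ and determinant
$\delta$, let $b\in\ZZ^n\setminus L$, and put
\[
  G=\{x\in b+L : x\geq0\}.
\]
The polyhedron $\conv(G)$ is the \emph{corner polyhedron} of
R.~E.~Gomory \cite{Gomory}.

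Its vertices are well studied. V.~Shevchenko \cite{Shevchenko} proved that
there are $O_n((\log\delta)^{n-1})$ of them, and S.~Veselov showed by
averaging that this order is attained; see \cite{VeselovChirkov,Zolotykh}.
For other faces, the vertex bound yields much larger exponents:
$(n-1)\lfloor n/2\rfloor$ for facets by the Upper Bound Theorem
\cite[Section~4]{Zolotykh}, and $2n-2$ for edges by counting pairs. The
second exponent was recently lowered by Chirkov, Veselov, Gribanov,
Malyshev and Zolotykh, who trace the question to B\'ar\'any, Howe and
Lov\'asz \cite{BHL}.

\begin{theorem}[Chirkov et al.~\cite{CVGMZ}]\label{thm:old}
The polyhedron $\conv(G)$ has at most $2n6^n(1+\log_2 2\delta)^{2n-3}$
one-dimensional faces.
\end{theorem}

We replace the determinant by a finer invariant. Let $g_i$ be the image of
the unit vector $e_i$ in the group $H=\ZZ^n/L$. For
$S\subseteq[n]=\{1,\dots,n\}$, let $H_S$ be the subgroup generated by the
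$g_i$ with $i\in S$. Define
\begin{gather*}
  \kappa(S)=\log_2\bigl|H_S\cap H_{[n]\setminus S}\bigr|,\qquad
  w_{ij}=\min\{\kappa(S): i\in S,\ j\notin S\},\\
  \Phi(L)=\max_T\prod_{ij\in T}(1+w_{ij}),
\end{gather*}
where $T$ ranges over the spanning trees on $[n]$. The numbers $w_{ij}$
are the minimum cuts of the symmetric submodular function $\kappa$, and a
maximizing tree is the analogue of the flow-equivalent tree of Gomory and
Hu \cite{GomoryHu}. Our \emph{main result}, proved in
Section~\ref{sec:upper}, is the following.

\begin{restatable}{theorem}{ThUpper}\label{thm:upper}
The polyhedron $\conv(G)$ has $O_n(\Phi(L))$ faces of all dimensions. The
same bound holds for the number of its flags.
\end{restatable}

Replace each $g_i$ by any generator $g_i'$ of the same cyclic subgroup. We
call the lattice $L'=\{x\in\ZZ^n:\sum_ix_ig_i'=0\}$ a \emph{twist} of $L$.
It has the same determinant and the same value of $\Phi$. The next theorem,
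proved in Section~\ref{sec:lower}, shows that no edge bound depending only
on the subgroups $H_S$ can have smaller order than $\Phi(L)$, for any $L$.

\begin{restatable}{theorem}{ThLower}\label{thm:lower}
Choose the generators $g_1',\dots,g_n'$ independently and uniformly, and
then choose a nonzero coset of $L'$ uniformly. The expected numbers of
vertices and of one-dimensional faces of the resulting corner polyhedron
are both $\Theta_n(\Phi(L))$.
\end{restatable}

Let $\delta_i$ be the order of $g_i$. If a spanning tree is rooted at $n$,
the edge from $i$ to its parent has weight at most
$\kappa(\{i\})\leq\log_2\delta_i$. If every $g_i$ generates $H$, all
weights equal $\log_2\delta$. This gives the following special case.

\begin{corollary}\label{cor:orders}
If $\delta_1\leq\dots\leq\delta_n$, then $\conv(G)$ has
$O_n\bigl(\prod_{i=1}^{n-1}(1+\log_2\delta_i)\bigr)$ faces. The maximum
number $E(n,\delta)$ of one-dimensional faces, over all $L$ of determinant
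$\delta\geq2$ and all $b$, is $\Theta_n((\log\delta)^{n-1})$.
\end{corollary}

We also determine $E(n,\delta)$ at the opposite extreme, when the
dimension is large. Put
\[
  s(\delta)=\max\{\alpha+\beta:\alpha,\beta\in\ZZ_{\geq1},\
  2^\alpha+2^\beta\leq\delta+2\}.
\]
This number lies between $2\lfloor\log_2\delta\rfloor-2$ and
$2\lfloor\log_2\delta\rfloor$.

\begin{restatable}{theorem}{ThLarge}\label{thm:large}
If $\delta\geq2$ and $n\geq s=s(\delta)$, then
\[
  \Bigl(\frac{n}{2s}\Bigr)^{s}\leq E(n,\delta)\leq16^s\binom ns
  \leq\Bigl(\frac{44n}{s}\Bigr)^{s}.
\]
\end{restatable}

Since $16^s\binom ns\leq17^n$, this improves Theorem~\ref{thm:old} for all
$n\geq s(\delta)$. Polynomial growth in $n$ for fixed $\delta$ already
follows from Gomory's inequality in Lemma~\ref{lem:vertex} below. What is
new is the exact exponent. The proof is in Section~\ref{sec:large}.

\subsection{Motivation}

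Corner polyhedra are the building blocks in estimates for general integer
hulls, and \cite{CVGMZ} asks for the strongest possible bounds on their
face numbers with this use in mind. The determinant alone can overstate
these numbers considerably, and so can the orders $\delta_i$. For example,
let $n=2m$, let $P$ be an odd prime, and take
\[
  H=(\ZZ/P\ZZ)^m\oplus\ZZ/2\ZZ,\qquad g_{2j-1}=g_{2j}=(e_j,1).
\]
The lattice does not split along the coordinates, and all $\delta_i$ equal
$2P$. Theorem~\ref{thm:old} gives the exponent $2n-3$ and
Corollary~\ref{cor:orders} gives $n-1$. But
$\Phi(L)=2^{m-1}(2+\log_2P)^m$, so the true exponent for this lattice and
its twists is $n/2$.

The example suggests counting one scale at a time. At resolution $2^r$,
the tree edges of weight at most $r$ cannot be seen, and $L$ behaves like
a direct sum over the remaining components. We prove that refining the
resolution from $2^R$ to $2^r$ costs a factor $O((R/r)^{d-1})$ in a
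component with $d$ coordinates. The product of these factors is $\Phi(L)$.

Several ingredients come from earlier work. B\'ar\'any and Larman
\cite{BaranyLarman} used the flatness theorem to count faces of integer
hulls. The reduction to simplices follows Chirkov (see \cite{Zolotykh}),
and Lemma~\ref{lem:certificate} is in the spirit of the decomposition of
Frank and Tardos \cite{FrankTardos}. The lower bound extends Veselov's
averaging method, with a sieve of the kind used by David and Shapira
\cite{DavidShapira}.

We do not estimate the constant in Theorem~\ref{thm:upper}. When $n$ grows
but stays below $s(\delta)$, we claim no improvement of
Theorem~\ref{thm:old}.

\subsection{Notation and definitions}

Logarithms have base $2$. Inequalities, absolute values and logarithms of
vectors are taken coordinatewise, and $\one=(1,\dots,1)$. For $p>0$ we put
\[
  \|a\|_p=\max_i|a_i|p_i .
\]
A \emph{flag} of $\conv(G)$ is a chain of faces
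$F_0\subset\dots\subset F_{n-1}$ with $\dim F_j=j$. Every nonempty proper
face belongs to a flag. The recession cone of $\conv(G)$ is
$\RR^n_{\geq0}$, so a one-dimensional face is either an \emph{edge}
$[p,q]$ or a ray $p+\RR_{\geq0}e_i$.

Put $\bar S=[n]\setminus S$ and $f(S)=\log|H_S|$. The function $f$ is
submodular, because $|H_{S\cup S'}|\,|H_S\cap H_{S'}|=|H_S|\,|H_{S'}|$ and
$H_{S\cap S'}\subseteq H_S\cap H_{S'}$. Hence
$\kappa(S)=f(S)+f(\bar S)-\log\delta$ is submodular too.

For a lattice $\Lambda$ of full rank in $\RR^N$, the dual lattice
$\Lambda^*$ consists of the linear forms that are integral on $\Lambda$.
The \emph{width} of a form on a set is its maximum minus its minimum.
Khinchine's \emph{flatness theorem} (see \cite{KannanLovasz}) states that
if a compact convex set misses a translate of $\Lambda$, then some nonzero
form in $\Lambda^*$ has width $O_N(1)$ on it. We use it for sets that
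contain just one point of a translate of $q\Lambda$. Such a set misses a
translate of $2q\Lambda$, so some nonzero form in $\Lambda^*$ has width
$O_N(q)$ on it.

Let $\Gamma$ be a translate of $\Lambda$. A finite set $X\subset\Gamma$ is
\emph{$R$-small} if there are $N$ linearly independent forms in
$\Lambda^*$ of width at most $2^R$ on $X$. In that case
$|X|\leq(2^R+1)^N$, and $\conv(X)$ has volume at most $2^{NR}\det\Lambda$.
A product of $R$-small sets is $R$-small. Smallness is unchanged if we
replace $\RR^N$ by the affine hull of $X$ with the induced lattice, since
integral forms can be restricted and extended.

\section{The number of edges in large dimension (proof of
Theorem~\ref{thm:large})}\label{sec:large}

Put $\ell=\lfloor\log\delta\rfloor$ and $s=s(\delta)$. Taking
$(\alpha,\beta)=(\ell,1)$ shows that $s\geq\ell+1$. The first lemma is
classical \cite{Gomory,Shevchenko,HayesLarman}. We combine it with a bound
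on supports, as was done for vertices in \cite{BJK}.

\begin{lemma}\label{lem:vertex}
Let $p$ be a vertex of $\conv(G)$. The integer points $x$ with
$0\leq x\leq p$ are pairwise incongruent modulo $L$, so
$\prod_i(1+p_i)\leq\delta$. The numbers $t_i=\lfloor\log(1+p_i)\rfloor$
determine $p$.
\end{lemma}

\begin{proof}
If two such points $x\neq x'$ were congruent, $p$ would be the midpoint of
the points $p\pm(x-x')$ of $G$. If $p'\in G$ has the same numbers $t_i$,
then $2p_i-p_i'\geq2(2^{t_i}-1)-(2^{t_i+1}-2)=0$. Thus $2p-p'\in G$, which
forces $p'=p$.
\end{proof}

\begin{lemma}\label{lem:support}
Every one-dimensional face is supported on at most $s$ coordinates.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vertex}, a vertex uses at most $\ell$ coordinates, so a
ray uses at most $\ell+1\leq s$. For an edge $[p,q]$, put
\[
  I=\supp p\setminus\supp q,\quad J=\supp q\setminus\supp p,\quad
  K=\supp p\cap\supp q .
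\]
If $I$ or $J$ is empty, the edge uses at most $\ell$ coordinates.
Otherwise, let $\mathcal F_q$ consist of the $0/1$ vectors supported in
$J\cup K$. Let $\mathcal F_p$ consist of those supported in $I\cup K$ that
have at least one zero on $I$.

Suppose that $z=x-y\in L\setminus\{0\}$ for some $x\in\mathcal F_p$ and
$y\in\mathcal F_q$. The points $p-z$ and $q+z$ lie in $G$ and have
midpoint $(p+q)/2$, so they lie on the edge. Hence $z$ is a positive
multiple of $p-q$. Then $x_i>0$ for all $i\in I$, a contradiction.
Together with Lemma~\ref{lem:vertex}, this shows that the vectors of
$\mathcal F_p\cup\mathcal F_q$ are pairwise incongruent. Therefore
\[
  \delta\geq2^{|K|}\bigl(2^{|I|}+2^{|J|}-2\bigr)\geq2^{|I|+|K|}+2^{|J|}-2,
\]
and $|I|+|J|+|K|\leq s$.
\end{proof}

\begin{lemma}\label{lem:join}
Some $s$-dimensional corner polyhedron with group $\ZZ/\delta\ZZ$ has an
edge that uses all $s$ coordinates.
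\end{lemma}

\begin{proof}
Let $s=\alpha+\beta$ as in the definition. Put $A=2^\alpha-1$ and
$B=\delta-A\geq2^\beta-1$, and let
\[
  c=(1,2,\dots,2^{\alpha-1}),\qquad
  d=(1,2,\dots,2^{\beta-2},\,B-2^{\beta-1}+1).
\]
Consider the nonnegative integer solutions of
$c^\top x-d^\top y\equiv A\pmod\delta$. The left-hand side is at least $A$
or at most $-B$, so $c^\top x/A+d^\top y/B\geq1$. Equality holds exactly
when $c^\top x=A$ and $y=0$, or $x=0$ and $d^\top y=B$. These two affine
subspaces are skew, so the corresponding face is the join of two knapsack
polytopes.

In each knapsack polytope, $\one$ is the lexicographically largest point
when coordinates are compared starting from the last. Thus it is a vertex.
Consequently, $(\one,0)$ and $(0,\one)$ span an edge.
\end{proof}

\ThLarge*

\begin{proof}
In Lemma~\ref{lem:vertex} we have $\sum_it_i\leq\ell$. Hence a given set
of $s$ coordinates supports $V\leq\binom{s+\ell}{\ell}\leq4^s/2$ vertices,
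and at most $V^2/2+sV\leq16^s$ one-dimensional faces. The upper bound now
follows from Lemma~\ref{lem:support}.

For the lower bound, take $\lfloor n/s\rfloor$ copies of each variable in
Lemma~\ref{lem:join}, and give any remaining variables the coefficient
zero. Keeping one copy of each variable and setting all other variables to
zero defines a face isomorphic to the original polyhedron. We obtain
$\lfloor n/s\rfloor^s\geq(n/2s)^s$ edges with distinct supports.
\end{proof}

\section{An upper bound on the number of faces (proof of
Theorem~\ref{thm:upper})}\label{sec:upper}

We encode flags by tuples of lattice points that are optimal for a common
objective, and cover these tuples by small sets.
Proposition~\ref{prop:flat} is a general covering estimate that loses
$\eps$ in the exponent. Proposition~\ref{prop:tuples} removes the loss for
tuples. The theorem is deduced at the end of the section.

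\subsection{Small sets}

\begin{lemma}\label{lem:range}
Let $X\subset\Gamma\subset\RR^N$ be $R$-small, $R\geq1$, and let $g$ be an
affine function that is positive on $X$. Then $\log g(X)$ is covered by
$N+1$ intervals of length $O_N(R)$.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. We may assume that
$K=\conv(X)$ has full dimension. Let $g$ attain its maximum on $K$ at $v$,
and let $0<\theta<1$. On $\theta v+(1-\theta)K$ we have $g\geq\theta g(v)$.
So the convex set $K\cap\{g<\theta g(v)\}$ has volume at most
$N\theta2^{NR}\det\Lambda$. For a suitable $\theta=2^{-O(R)}$ this is less
than $\det\Lambda/N!$. The points of $X$ in this set then lie in a
hyperplane, and the induction hypothesis applies to them. One more
interval covers the other points.
\end{proof}

The next lemma allows each point to choose a convenient scale from a fixed
list.

\begin{lemma}\label{lem:iteration}
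Fix $0\leq\alpha<\alpha'$, $C\geq1$ and a positive integer $M$. Let $X$ be
$R$-small and $1\leq h\leq r\leq R$. Assume that for every sequence
$\rho_0,\dots,\rho_M$ with
\[
  \rho_0\leq R,\qquad \rho_j\leq\rho_{j-1}/C,\qquad\rho_M\geq Ch,
\]
every $\rho_0$-small set $Y\subseteq X$ splits into parts
$Y_1,\dots,Y_M$, where $Y_j$ is a union of at most
$C(\rho_0/\rho_{j-1})^C(\rho_0/\rho_j)^\alpha$ sets that are
$C\rho_j$-small.

Then $X$ is a union of at most $(R/r)^{\alpha'}$ sets that are
$O(r)$-small. The constant depends only on $\alpha,\alpha',C,M$.
\end{lemma}

\begin{proof}
Put $\beta_0=1$, and successively choose positive
$\beta_j\leq\beta_{j-1}/(2C)$ so small that
\[
  C\beta_{j-1}^{-C}\beta_j^{-\alpha}(C\beta_j)^{\alpha'}\leq1/M .
\]
Let $Cr/\beta_M\leq\rho_0\leq R$, and use the assumption with
$\rho_j=\beta_j\rho_0$. It splits a $\rho_0$-small set into $R_i$-small
sets with $r\leq R_i\leq\rho_0/2$ and
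$\sum_iR_i^{\alpha'}\leq\rho_0^{\alpha'}$. Start from $X$ and repeat until
all parameters are below $Cr/\beta_M$. Each of them is at least $r$, and
the sum of their $\alpha'$-th powers is at most $R^{\alpha'}$.
\end{proof}

\subsection{Flat points}

Let $Q\subseteq\RR^N$ be a polyhedron, and let $\Pi$ be a vector space of
linear forms. We call $p\in\Gamma\cap Q$ \emph{$h$-flat} if there is
$\pi\in\Pi$ with the following property. For every nonzero subspace $W$
spanned by vectors of $\Lambda$, some form in $\Lambda^*$ that does not
vanish on $W$ has width at most $2^h$ on
\[
  K_W=\{x\in Q\cap(p+W):\pi(x)\leq\pi(p)\}.
\]
Flatness is preserved when $Q$ is replaced by a smaller polyhedron
containing $p$. It is also preserved under restriction to an affine
subspace through $p$ spanned by points of $\Gamma$.

When $Q$ is an $N$-dimensional simplex, we write points in barycentric
coordinates, so that $Q=\{x\in\RR^{N+1}_{\geq0}:\one^\top x=1\}$. Affine
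functions, including $\pi$, then become vectors of $\RR^{N+1}$. Those that
are integral on $\Gamma$ form a lattice $A$ of rank $N+1$ containing
$\one$.

\begin{lemma}\label{lem:certificate}
Let $Q$ be an $N$-dimensional simplex, and let $p$ be $h$-flat with form
$\pi$, where $h\geq0$. There are linearly independent
$a_0,\dots,a_N\in A$ and vectors $y_0,\dots,y_N$ such that $a_0=y_0=\one$
and
\[
  |a_j|\leq y_j,\qquad y_j^\top p\leq2^{h+j+1},\qquad
  y_j\in\spn(\pi,a_0,\dots,a_{j-1})\quad(j\geq1).
\]
\end{lemma}

\begin{proof}
Suppose that the vectors with indices below $j$ have been chosen. Put
$U=\spn(a_0,\dots,a_{j-1})$, and let $p+W$ be the affine subspace on which
all functions in $U$ take the same values as at $p$. By flatness, some
$a\in A\setminus U$ satisfies $|a^\top(x-p)|\leq2^h$ on $K_W$. By Farkas'
lemma, there are vectors $z^\pm\geq0$ and numbers $c^\pm\geq0$ with
\[
  2^h\pm a^\top(x-p)=(z^\pm)^\top x+c^\pm\pi^\top(p-x)
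  \qquad\text{for all }x\in p+W .
\]
Here the nonnegative constant term has been absorbed into $z^\pm$ using
$\one^\top x=1$. It follows that $(z^\pm)^\top p=2^h$ and
$\pm a\equiv z^\pm-c^\pm\pi\pmod U$.

Put $y=z^++z^-$. Then $y\in\RR\pi+U$. If $c^++c^->0$, then
\[
  a\equiv\frac{c^-z^+-c^+z^-}{c^++c^-}\pmod U,
\]
and otherwise $a\equiv z^+$. In both cases $|a+\sum_{i<j}\xi_ia_i|\leq y$
for some real $\xi_i$. The vectors
$a_j=a+\sum_{i<j}\lfloor\xi_i\rfloor a_i$ and $y_j=y+\sum_{i<j}y_i$ have
the required properties.
\end{proof}

\begin{proposition}\label{prop:flat}
Let $Q\subseteq\RR^N$ be defined by $m$ inequalities, let
$\dim\Pi\leq k$ with $k\geq1$, and let $\eps>0$. If
$1\leq h\leq r\leq R$, then every $R$-small set $X$ of $h$-flat points is
a union of $O((R/r)^{k-1+\eps})$ sets that are $O(r)$-small. The constants
depend only on $N,m,k,\eps$.
\end{proposition}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. The induction
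hypothesis handles every subset of $X$ that lies in a hyperplane.
Intersect $Q$ with a cube containing $X$, and triangulate the result into
$O(1)$ simplices. We may therefore assume that $Q$ is an $N$-dimensional
simplex with $X$ in its interior. For each $p\in X$, fix $\pi$ and the
vectors of Lemma~\ref{lem:certificate}.

We verify the assumption of Lemma~\ref{lem:iteration} with
$\alpha=k-1+\eps/2$, a sufficiently large $M$, and then a sufficiently
large $C$. The implied constants below do not depend on $C$. Let
$Y\subseteq X$ be $\rho_0$-small.

\smallskip
\emph{Step 1: choice of scales.}
For $p\in Y$, let $\lambda(p)$ be the least $\|\cdot\|_p$-norm of a
nonzero vector in $A$. Consider the $O(1)$ numbers
\begin{equation}\label{eq:numbers}
  \lambda(p),\qquad (y_j)_ip_i,\qquad |(a_j)_i|p_i\qquad(0\leq i,j\leq N).
\end{equation}
Divide the intervals $(\rho_j,\rho_{j-1}]$ into runs of
$(N+1)2^{N+1}+1$ consecutive intervals. Since $M$ is large, some run
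contains the negated logarithm of none of the numbers \eqref{eq:numbers}.
Let $\eta$ be the upper end of this run. For $B\subseteq\{0,\dots,N\}$,
define the norm
\[
  \|a\|_{p,B}=\max\Bigl\{\max_{i\in B}|a_i|p_i,\
  2^\eta\max_{i\notin B}|a_i|p_i\Bigr\}.
\]
The lattice $A$ has $N+1$ successive minima in each of these $2^{N+1}$
norms. Some interval $(\rho,\rho']=(\rho_j,\rho_{j-1}]$ of the run contains
none of their logarithms. We assign $p$ to the corresponding part $Y_j$.
Then $C\rho\leq\rho'\leq\eta$, and:
\begin{itemize}
\item[(a)] each number in \eqref{eq:numbers} is at least $2^{-\rho}$ or
less than $2^{-\eta}$;
\item[(b)] the vectors $a\in A$ with $\|a\|_{p,B}\leq2^\rho$ span the same
subspace $U_B$ as those with $\|a\|_{p,B}\leq2^{\rho'}$;
\item[(c)] all the vectors of Lemma~\ref{lem:certificate} have
$\|\cdot\|_p$-norm at most $2^\rho$, because $\rho\geq Ch$.
\end{itemize}

By Lemma~\ref{lem:range}, the part splits into $O((\rho_0/\rho')^{N+1})$
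groups, in each of which $\eta$ is constant and $\log p$ lies in a cube of
side $\rho'/4$. By (b), all points of a group have the same subspaces
$U_B$. It suffices to cover one group by $O((\rho_0/\rho)^\alpha)$ sets
that are $O(\rho)$-small.

Suppose that $\lambda(p)<2^{-\eta}$ for some $p$ in the group, and let $a$
attain this minimum. For every $p'$ in the group, $a^\top p'$ is an integer
of absolute value at most $(N+1)2^{-3\eta/4}<1$. So the group lies in a
hyperplane, and the induction hypothesis with $\eps/2$ applies. By (a), we
may now assume that $\lambda(p)\geq2^{-\rho}$ throughout the group.

\smallskip
\emph{Step 2: linear forms common to the group.}
If $v_1,\dots,v_d\in A$ are linearly independent and
$\|v_\nu\|_p\leq2^{O(\rho)}$, then for all real $\xi_\nu$,
\begin{equation}\label{eq:cramer}
  \max_\nu|\xi_\nu|\leq2^{O(\rho)}\Bigl\|\sum_\nu\xi_\nu v_\nu\Bigr\|_p .
\end{equation}
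To see this, complete the $v_\nu$ to a basis of $\RR^{N+1}$ with some of
the $a_j$, and multiply the $i$th coordinate by $p_i$. By Minkowski's
theorem, this basis has determinant at least
$\lambda(p)^{N+1}\geq2^{-O(\rho)}$ in absolute value. Cramer's rule gives
\eqref{eq:cramer}.

Apply \eqref{eq:cramer} to a basis of $U_B$ with
$\|v_\nu\|_{p,B}\leq2^\rho$. We obtain
\[
  |u_i|p_i\leq2^{O(\rho)-\eta}\|u\|_p\qquad(u\in U_B,\ i\notin B).
\]
In particular, $U_B=\RR^{N+1}$ only if $B=\{0,\dots,N\}$. Fix one point $p$
of the group, and extend the form $u\mapsto u_i$ from $U_B$ to $\RR^{N+1}$
without increasing its norm. Subtracting the extension from $x\mapsto x_i$
gives a linear form $\phi_{B,i}$ that vanishes on $U_B$. As $\log p$ varies
by at most $\eta/4$, at \emph{every} point $p$ of the group we have
\begin{equation}\label{eq:phi}
  |\phi_{B,i}(x)-x_i|\,p_i\leq2^{-\eta/3}\|x\|_p
  \qquad(x\in\RR^{N+1},\ i\notin B).
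\end{equation}

\smallskip
\emph{Step 3: blocks of coordinates.}
For each $p$ we construct a chain $B_0\subset B_1\subset\cdots$. Put
$B_0=\{i:p_i\geq2^{-\rho}\}$. By (a), $a_0\in U_{B_0}$. If
$U_{B_{l-1}}\neq\RR^{N+1}$, take the least $j$ with
$a_j\notin U_{B_{l-1}}$. Then $j\geq1$, and we put
\[
  B_l=B_{l-1}\cup\{i:(y_j)_ip_i\geq2^{-\rho}\}.
\]
From (a), (c) and $|a_j|\leq y_j$ we get
\begin{equation}\label{eq:new}
  a_j\in U_{B_l},\qquad
  |(a_j)_i|p_i\geq2^{-\rho}\ \text{ for some }i\in B_l\setminus B_{l-1}.
\end{equation}
Indeed, if there were no such $i$, then $a_j$ would lie in $U_{B_{l-1}}$.
So the chain increases strictly, and it ends at $\{0,\dots,N\}$. We call
the sets $B_l\setminus B_{l-1}$ \emph{blocks}.

By the choice of $j$, we have $y_j\in c\pi+U_{B_{l-1}}$ for some real $c$.
For $i$ in the $l$th block, write $\phi_i=\phi_{B_{l-1},i}$. Then
$\phi_i(y_j)=c\phi_i(\pi)$ and $2^{-\rho}\leq(y_j)_ip_i\leq2^\rho$. By
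\eqref{eq:phi}, $\log|c\phi_i(\pi)|+\log p_i=O(\rho)$. Hence, for $i,i'$ in
the same block,
\begin{equation}\label{eq:ratio}
  \log\frac{p_i}{p_{i'}}
  =\log\Bigl|\frac{\phi_{i'}(\pi)}{\phi_i(\pi)}\Bigr|+O(\rho).
\end{equation}

Fix one of the $O(1)$ possible chains. Over the points of the group with
this chain, each logarithm on the right of \eqref{eq:ratio} lies in an
interval of length $O(\rho')$. It is therefore determined up to $O(\rho)$
by the signs at $\pi$ of $O(\rho'/\rho)$ forms
$\phi_{i'}\pm2^{\nu\rho}\phi_i$ with $\nu\in\ZZ$. On a space of dimension
at most $k$, any $D\geq1$ linear forms have $O(D^{k-1})$ sign patterns.
Thus the group splits into $O((\rho'/\rho)^{k-1})$ classes. In each class
the chain is fixed, and the left-hand sides of \eqref{eq:ratio} are fixed
up to $O(\rho)$.

\smallskip
\emph{Step 4: each class is $O(\rho)$-small.}
Let $p,p'$ belong to one class. We show by induction on $l$ that
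$\log p_i-\log p_i'=O(\rho)$ for $i\in B_l$. This is clear for $l=0$. On
the $l$th block, $\log p_i-\log p_i'=\gamma+O(\rho)$ with $\gamma$
independent of $i$. By symmetry, assume that $\gamma\geq0$. Then
$p_i'\leq2^{O(\rho)}p_i$ for all $i\in B_l$.

Take a basis of $U_{B_l}$ consisting of vectors $v_\nu\in A$ with
$\|v_\nu\|_{p,B_l}\leq2^\rho$. For $i\notin B_l$ we have
$|(v_\nu)_i|p_i'\leq2^{\rho-\eta+\rho'/4}\leq2^\rho$. Hence
$\|v_\nu\|_{p'}\leq2^{O(\rho)}$. Let $a'$ be the vector in \eqref{eq:new}
for the point $p'$. By (c) and \eqref{eq:cramer} at $p'$, its coefficients
in the basis $v_\nu$ are at most $2^{O(\rho)}$. Thus
$\|a'\|_p\leq2^{O(\rho)}$. On the other hand, \eqref{eq:new} gives
$\|a'\|_p\geq2^{\gamma-O(\rho)}$. Therefore $\gamma=O(\rho)$, as claimed.

It follows that the functions $a_1,\dots,a_N$ of any one point are bounded
by $2^{O(\rho)}$ on its whole class. Their linear parts are independent
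forms in $\Lambda^*$, so the class is $O(\rho)$-small.
Lemma~\ref{lem:iteration} with $\alpha'=k-1+\eps$ completes the proof.
\end{proof}

\subsection{Tuples with a common objective}

Let $\Gamma$ be a translate of a lattice $\Lambda$ of full rank in
$\RR^d$, and let $q$ be a positive integer. A tuple $(p^1,\dots,p^m)$ of
strictly positive points of $\Gamma$ is \emph{$q$-optimal} if there is
$\pi>0$ such that each $p^i$ is the unique minimizer of $\pi^\top x$ on
$(p^i+q\Lambda)\cap\RR^d_{\geq0}$.

\begin{proposition}\label{prop:tuples}
If $1+\log q\leq r\leq R$, then every $R$-small set $X\subset\Gamma^m$ of
$q$-optimal tuples is a union of $O((R/r)^{d-1})$ sets that are
$O(r)$-small. The constants depend only on $d$ and $m$.
\end{proposition}

\begin{proof}
Let $h$ be a sufficiently large constant multiple of $1+\log q$.
Multiplying $r$ and $R$ by a constant, we may assume that $r\geq h$. For a
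tuple, put $\bar p=\sum_ip^i$. Let $\lambda_1\leq\dots\leq\lambda_d$ be the
successive minima of $\Lambda^*$ in the norm $\|\cdot\|_{\bar p}$.

Let $p^i$ have the largest objective value $\mu=\pi^\top p^i$. The simplex
$\{x\geq0:\pi^\top x\leq\mu\}$ contains just one point of $p^i+q\Lambda$.
By the flatness theorem, some nonzero $a\in\Lambda^*$ satisfies
$|a_j|\mu/\pi_j=O(q)$ for all $j$. Since $\bar p_j\leq m\mu/\pi_j$, we get
\begin{equation}\label{eq:first}
  \lambda_1\leq2^h .
\end{equation}

\emph{Step 1: common short forms.}
Let $Y\subseteq X$ be $R'$-small, let $1\leq\rho\leq R'$, and let $U$ be a
subspace of dimension $k\geq1$. Suppose that, for each tuple in $Y$, the
space $U$ is spanned by vectors of $\Lambda^*$ of norm at most $2^\rho$. We
claim that $Y$ splits into $O((R'/\rho)^{k-1})$ classes, each having a
basis $a_1,\dots,a_k\in\Lambda^*$ of $U$ such that
\begin{equation}\label{eq:common}
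  |a_\nu^\top p^i|\leq2^{O(\rho)}
  \quad\text{for all $\nu$, $i$ and all tuples of the class.}
\end{equation}

Write a basis of $U$ as the rows of a matrix, multiply column $j$ by
$\bar p_j$, and choose a set $S$ of $k$ columns whose minor is largest in
absolute value. By Cramer's rule,
$\|a\|_{\bar p}\leq k\max_{j\in S}|a_j|\bar p_j$ for $a\in U$. Put
$j_0=\min S$. Classify the tuples by $S$ and by the $k-1$ integers
$\lfloor\rho^{-1}\log(\bar p_j/\bar p_{j_0})\rfloor$ with
$j\in S\setminus\{j_0\}$. By Lemma~\ref{lem:range}, each of these integers
takes $O(R'/\rho)$ values. In each class, the short basis of the tuple with
the largest $\bar p_{j_0}$ satisfies \eqref{eq:common}.

\smallskip
\emph{Step 2: splitting by $\lambda_d$.}
Step~1 with $U=\RR^d$ covers the tuples with $\lambda_d\leq2^r$ as
required. By \eqref{eq:first}, this settles the case $d=1$, so let
$d\geq2$.

For $\sigma\in\{r,2r,4r,\dots\}$ with $\sigma\leq R$, let $X_\sigma$
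consist of the tuples with $\sigma<\log\lambda_d\leq2\sigma$. For the
largest $\sigma$, omit the upper bound. Each $X_\sigma$ is a union of
$O((R/\sigma)^{d-1})$ sets $Z$ that are $O(\sigma)$-small. This is trivial
for the largest $\sigma$ and follows from Step~1 for the others.

We show in Step~3 that each $Z$ is a union of $O((\sigma/r)^{d-3/2})$ sets
that are $O(r)$-small. This suffices, because
\[
  \sum_\sigma(R/\sigma)^{d-1}(\sigma/r)^{d-3/2}
  =(R/r)^{d-1}\sum_\sigma(r/\sigma)^{1/2}=O\bigl((R/r)^{d-1}\bigr).
\]

\emph{Step 3: a gap between the minima lowers the exponent.}
We verify the assumption of Lemma~\ref{lem:iteration} for $Z$, with
$\alpha=d-7/4$, $M=d+2$ and $C$ large. Let $Y\subseteq Z$ be
$\rho_0$-small. Since $\rho_0=O(\sigma)$, we have $\rho_1\leq\sigma$.

For each tuple, choose $j\geq2$ such that
$(\rho,\rho']=(\rho_j,\rho_{j-1}]$ contains none of the $\log\lambda_i$,
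and assign the tuple to $Y_j$. Let $U$ be the span of the vectors in
$\Lambda^*$ of norm at most $2^\rho$, and put $k=\dim U$. By
\eqref{eq:first} and $\lambda_d>2^\sigma$, we have $1\leq k\leq d-1$. By
Lemma~\ref{lem:range}, $Y_j$ splits into $O((\rho_0/\rho')^d)$ groups in
which $\log\bar p$ lies in a cube of side $\rho'/4$. On such a group $U$ is
constant. Step~1 splits the group into $O((\rho_0/\rho)^{k-1})$ classes.

Fix a class. Write the bound in \eqref{eq:common} as $2^{h'}$, where
$\rho\leq h'=O(\rho)$. Put
\begin{align*}
  Q&=\{(x^1,\dots,x^m): x^i\geq0,\ |a_\nu^\top x^i|\leq2^{h'}
  \text{ for all }\nu,i\},\\
  \Pi&=\bigl\{(x^1,\dots,x^m)\mapsto\textstyle\sum_i\pi'^\top x^i:
  \pi'\in U^\perp\bigr\}.
\end{align*}
Every tuple of the class is $(h'+1)$-flat for $Q$ and $\Pi$, with $\pi'$
the orthogonal projection of its objective $\pi$ onto $U^\perp$. To check
this, let $W\neq0$ be spanned by vectors of $\Lambda^m$.
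\begin{itemize}
\item If $W\not\subseteq(U^\perp)^m$, one of the forms $a_\nu^\top x^i$
does not vanish on $W$. Its width on $Q$ is at most $2^{h'+1}$.
\item If $W\subseteq(U^\perp)^m$, then $\pi'$ and $\pi$ define the same set
$K_W$. This set is compact, and it contains no other point congruent to the
tuple modulo $q\Lambda^m$. The flatness theorem in $W$ gives a form of
width $O(q)\leq2^h$.
\end{itemize}

Since $\dim\Pi=d-k\geq1$, Proposition~\ref{prop:flat} with $\eps=1/4$
covers the class by $O((\rho_0/\rho)^{d-k-3/4})$ sets that are
$O(\rho)$-small. Altogether, $Y_j$ is covered by
$O\bigl((\rho_0/\rho')^d(\rho_0/\rho)^{d-7/4}\bigr)$ such sets.
Lemma~\ref{lem:iteration} with $\alpha'=d-3/2$ gives the required cover
of~$Z$.
\end{proof}

\subsection{Counting flags}

\begin{lemma}\label{lem:flags}
For every flag $F_0\subset\dots\subset F_{n-1}$ there are points
$p^0,\dots,p^{n-1}\in G$ and a vector $\pi>0$ with the following
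properties. The points $p^0,\dots,p^j$ span the affine hull of $F_j$, and
$p^j$ is the unique minimizer of $\pi^\top x$ on
$(p^j+2L)\cap\RR^n_{\geq0}$.
\end{lemma}

\begin{proof}
Let $F_j$ be the set of minimizers of $\pi_j^\top x$ on $\conv(G)$.
Necessarily $\pi_j\geq0$. Order $G$ lexicographically by
$(\pi_{n-1}^\top x,\dots,\pi_0^\top x,x_1,\dots,x_n)$. This order refines
the coordinatewise order, so it is a well-order by Dickson's lemma. Each
$G\cap F_j$ is an initial segment. Let $p^j$ be the least point of
$G\setminus F_{j-1}$, where $F_{-1}=\varnothing$. Then
$p^j\in F_j\setminus F_{j-1}$, which proves the first property.

Suppose that a nonnegative $x\in p^j+2L$ precedes $p^j$. Then $(x+p^j)/2$
lies in $G$ and precedes $p^j$, so it lies in the face $F_{j-1}$. This
forces $p^j\in F_{j-1}$, a contradiction. Hence $p^j$ is the least
nonnegative point of its coset modulo $2L$.

For small $\theta>0$, the positive vector
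\[
  \pi=\pi_{n-1}+\dots+\theta^{n-1}\pi_0+\theta^ne_1+\dots+\theta^{2n-1}e_n
\]
induces our order on the finite set $G\cap[0,2\delta]^n$. Since
$2\delta e_i\in2L$, this set contains the least point and all minimizers of
$\pi^\top x$ in each coset. The second property follows.
\end{proof}

We can now prove the main result, which we state again.

\ThUpper*

\begin{proof}
Translate $b+L$ by $\one/2$. This does not change which of its points are
nonnegative, and it makes all of those strictly positive. By
Lemma~\ref{lem:flags}, the flags inject into a finite set $X$ of
$2$-optimal $n$-tuples. We bound $|X|$.

For nonempty $J\subseteq[n]$, let $\Lambda_J$ and $X_J$ be the projections
of $L$ and $X$ to the coordinates in $J$. The map $x\mapsto\sum_ix_ig_i$
sends $\Lambda_J$ onto $H_J\cap H_{\bar J}$, with kernel $L\cap\RR^J$.
Hence $2^{\kappa(J)}\Lambda_J\subseteq L\cap\RR^J$, and the tuples in $X_J$
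are $2^{\kappa(J)+1}$-optimal with respect to $\Lambda_J$.

Let $\mathcal P_0$ be the partition of $[n]$ into singletons. For
$k=1,\dots,n-1$, choose $i,j$ in different parts of $\mathcal P_{k-1}$ with
$w_{ij}$ as large as possible. Put $r_k=1+w_{ij}$, and obtain
$\mathcal P_k$ by merging the two parts. Finally, put $r_n=1$. Then
$r_1\geq\dots\geq r_n$. The chosen pairs form a spanning tree, so
$r_1\cdots r_{n-1}\leq\Phi(L)$. Moreover,
\begin{equation}\label{eq:cut}
  \kappa(J)\leq n^2r_k\qquad(J\in\mathcal P_{k-1},\ 1\leq k\leq n).
\end{equation}
This is trivial for $J=[n]$. Otherwise, for $i\in J$ and $j\notin J$,
choose a set $S_{ij}$ containing $i$ but not $j$, with
$\kappa(S_{ij})\leq r_k$. Then $J=\bigcup_{i\in J}\bigcap_{j\notin J}S_{ij}$.
A nonnegative submodular function is subadditive on both unions and
intersections, which gives \eqref{eq:cut}.

We show by induction on $k=1,\dots,n$ that, for $J\in\mathcal P_{k-1}$, the
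set $X_J$ is a union of $N_k(J)$ sets that are $O(r_k)$-small, where
\[
  \prod_{J\in\mathcal P_{k-1}}N_k(J)
  =O\Bigl(\prod_{i=1}^{k-1}(r_i/r_{i+1})^i\Bigr).
\]
In dimension one, the entries of a $q$-optimal tuple are among the first
$q$ nonnegative points of $\Gamma$. By \eqref{eq:cut}, we may thus take
$N_1(J)=1$.

Suppose that $J_1$ and $J_2$ are merged into $J$ at step $k$. Then
$X_J\subseteq X_{J_1}\times X_{J_2}$ and
$\Lambda_J\subseteq\Lambda_{J_1}\oplus\Lambda_{J_2}$. Forms integral on the
direct sum are integral on $\Lambda_J$. So $X_J$ is a union of
$N_k(J_1)N_k(J_2)$ sets that are $O(r_k)$-small. Now apply
Proposition~\ref{prop:tuples} to every piece in every part of
$\mathcal P_k$, with $R$ and $r$ the same large constant multiple of $r_k$
and $r_{k+1}$. This is permitted by \eqref{eq:cut}. Since
$\sum_{J\in\mathcal P_k}(|J|-1)=k$, the product of the numbers of pieces
grows by a factor $O((r_k/r_{k+1})^k)$. This completes the induction.

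For $k=n$ the pieces are $O(1)$-small, so each has $O(1)$ elements.
Therefore
\[
  |X|=O\Bigl(\prod_{i=1}^{n-1}(r_i/r_{i+1})^i\Bigr)
  =O(r_1\cdots r_{n-1})=O(\Phi(L)).\qedhere
\]
\end{proof}

\section{A lower bound on the number of edges (proof of
Theorem~\ref{thm:lower})}\label{sec:lower}

We construct $\Omega(\Phi(L))$ boxes of volume $\Omega(\delta)$, each of
which is likely to contain no nonzero point of a random twist. Write
$t(S)=\sum_{i\in S}t_i$ and $c=2^{-n-1}$. Constants in this section depend
only on $n$.

\begin{lemma}\label{lem:centres}
There is a set $\mathcal T\subset\RR^n$ of $\Omega(\Phi(L))$ vectors, any
two differing by an integer vector, such that every $t\in\mathcal T$
satisfies
\begin{equation}\label{eq:base}
  t([n])=\log\delta,\qquad t(S)\leq f(S)-c\kappa(S)\quad(S\subseteq[n]).
\end{equation}
\end{lemma}

\begin{proof}
We use Edmonds' greedy vectors \cite{Edmonds}. For an ordering of $[n]$,
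let $t_i$ be the increase of $f$ when $i$ is added to its predecessors.
Then $t([n])=\log\delta$, and $t(S)\leq f(S)$ by submodularity. In at least
a fraction $2^{-n}$ of the orderings, $\bar S$ comes first, and then
$t(S)=f(S)-\kappa(S)$. Hence the average $t^0$ over all orderings satisfies
$t^0(S)\leq f(S)-2c\kappa(S)$.

Let $T$ be a tree attaining $\Phi(L)$, with its edges oriented arbitrarily.
Let $\mathcal T$ consist of the vectors
\[
  t^0+\sum_{ij\in T}\nu_{ij}(e_i-e_j),\qquad
  \nu_{ij}\in\ZZ,\quad 0\leq\nu_{ij}\leq cw_{ij}/n .
\]
They are distinct, so there are $\Omega(\Phi(L))$ of them. An edge $ij$
affects $t(S)$ only if it joins $S$ to $\bar S$, and in that case
$w_{ij}\leq\kappa(S)$. This proves \eqref{eq:base}.
\end{proof}

Applying \eqref{eq:base} to $S=[n]\setminus\{i\}$ gives
\begin{equation}\label{eq:side}
  t_i\geq\log\delta_i-(1-c)\kappa(\{i\})\geq0 .
\end{equation}

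\begin{lemma}\label{lem:empty}
Let $t$ satisfy \eqref{eq:base}, and let $0<\eps\leq1$. The probability
that a random twist contains a nonzero $x$ with $|x_i|\leq\eps2^{t_i}$ for
all $i$ is $O(\sqrt\eps)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be Euler's function and $\tau$ the number of divisors. We use
$m/\varphi(m)\leq\tau(m)$ and the divisor bound $\tau(m)=O_\theta(m^\theta)$
for every $\theta>0$.

Let $z\in H_{\{i\}}$ have order $m$, and put $Y=\eps2^{t_i}m/\delta_i$. The
equation $xg_i'=z$ can hold only if $x=(\delta_i/m)x'$ with
$\gcd(x',m)=1$, and then it holds with probability $1/\varphi(m)$. The
number of such $x'$ in $[1,Y]$ is at most $Y$. By inclusion--exclusion, it
is also at most $Y\varphi(m)/m+\tau(m)$. So the expected number of
solutions with $0<|x|\leq\eps2^{t_i}$ equals
$(2\eps2^{t_i}/\delta_i)\psi_i(z)$, where
\begin{equation}\label{eq:psi}
  \psi_i(z)\leq\min\{\tau(m),\,1+\tau(m)^2/Y\}
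  \leq1+\tau(m)^{3/2}Y^{-1/2}.
\end{equation}

Fix a nonempty $S\subseteq[n]$. The group
$Z=\{z\in\prod_{i\in S}H_{\{i\}}:\sum_iz_i=0\}$ has order
$2^{-f(S)}\prod_{i\in S}\delta_i$. By independence of the generators, the
expected number of points of $L'$ in the box with support exactly $S$ is
\begin{equation}\label{eq:moment}
  (2\eps)^{|S|}\,2^{t(S)-f(S)}\;\EE_{z\in Z}\prod_{i\in S}\psi_i(z_i).
\end{equation}

Fix $i\in S$. The group $K=H_{\{i\}}\cap H_{[n]\setminus\{i\}}$ is cyclic
of order $\mu=2^{\kappa(\{i\})}$. The group $Z$ has index $2^{\kappa(S)}$
in $\{z:\sum_jz_j\in H_{\bar S}\}$, whose $i$th projection is $K$. Hence
$z_i$ is uniform on a subgroup of $K$ of index at most $2^{\kappa(S)}$. In
particular, its order $m$ divides $\mu$.

If $m\geq\mu^{1-c/2}$, then $Y\geq\eps\mu^{c/2}$ by \eqref{eq:side}, and
\eqref{eq:psi} gives $\psi_i(z_i)=O(\eps^{-1/2})$. At most
$\tau(\mu)\mu^{1-c/2}$ elements of $K$ have smaller order. They occur with
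probability at most
\[
  \min\bigl\{1,\ \tau(\mu)\mu^{-c/2}2^{\kappa(S)}\bigr\}
  \leq\tau(\mu)\mu^{-c^2/2}2^{c\kappa(S)},
\]
and for them $\psi_i(z_i)\leq\tau(\mu)$. By the divisor bound,
\[
  \EE\,\psi_i(z_i)^{|S|}=O\bigl(\eps^{-|S|/2}2^{c\kappa(S)}\bigr).
\]
H\"older's inequality gives the same bound for the expectation in
\eqref{eq:moment}. By \eqref{eq:base}, the quantity \eqref{eq:moment} is
therefore $O(\eps^{|S|/2})$. Summing over $S$ proves the lemma.
\end{proof}

\ThLower*

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. Every vertex lies on
a one-dimensional face, and each such face has at most two vertices. It
thus suffices to bound the expected number of vertices from below.

Fix $\eps=\eps(n)$ so that the probability in Lemma~\ref{lem:empty} is at
most $1/2$. For $t\in\mathcal T$, put
\[
  D_t=\Bigl\{p\in\ZZ^n:\frac{\eps2^{t_i}}{2n}-1<p_i\leq
  \frac{\eps2^{t_i}}{n}\ \text{ for all }i\Bigr\}\subset\ZZ^n_{\geq0}.
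\]
Then $|D_t|\geq(\eps/2n)^n\delta$. If $p\in D_t$, then by \eqref{eq:side},
\[
  \max\{1,np_i/\eps\}\leq2^{t_i}<2n(p_i+1)/\eps .
\]
So each point lies in $O(1)$ of the sets $D_t$, and their union has
$\Omega(\delta\Phi(L))$ points.

Let $p\in D_t$ and $\pi=(2^{-t_i})_i$. Every $x\geq0$ with
$\pi^\top x\leq\pi^\top p\leq\eps$ satisfies $|x_i-p_i|\leq\eps2^{t_i}$ for
all $i$. By Lemma~\ref{lem:empty}, with probability at least $1/2$ the
point $p$ is the unique minimizer of $\pi^\top x$ on
$(p+L')\cap\RR^n_{\geq0}$. It is then a vertex for its own coset.

Hence the expected total number of vertices over all $\delta$ cosets is
$\Omega(\delta\Phi(L))$. The zero coset has one vertex and every other
coset has at least one, so omitting the zero coset does not decrease the
average. The expectation in the theorem is therefore $\Omega(\Phi(L))$.
\end{proof}

\end{document}
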